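# The space–independence tradeoff for duplicate-insensitive distinct counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sketches that count distinct elements to within a factor of $1\pm\epsilon$, see the stream only through a hash function, ignore duplicates, and must work with every $t$-wise independent hash function. For small $\epsilon$ and domain size between $4/\epsilon^2$ and $2^{1/\epsilon^2}$, the optimal size of such a sketch is $\Theta(\epsilon^{-2}(1+\log(1/\epsilon)/t^2))$ bits for every $t\ge2$. Thus $\Theta(\sqrt{\log(1/\epsilon)})$-wise independence is necessary and sufficient for size $O(1/\epsilon^2)$. For mergeable sketches the threshold is $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$.

## 1 Introduction

Consider a stream $a_1,\dots,a_n$ over the domain $[m]$, and let $F_0$ be the number of distinct elements in it. Most algorithms that approximate $F_0$ hash each element and keep a small summary of the hash values. In this paper we determine how the size of the summary depends on the independence of the hash function.

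A *sketch* of size $S$ is a deterministic automaton with at most $2^S$ states over a finite alphabet $\Omega$, with an output attached to each state. It may depend on $\epsilon$, $t$ and $m$. Given $h:[m]\to\Omega$, it reads $h(a_1),\dots,h(a_n)$. A random $h$ is *$t$-wise independent* if its values at any $t$ distinct points are independent and uniform. An *$(\epsilon,t)$-sketch* is one that, for every stream and every $t$-wise independent $h$, outputs a value in $(1\pm\epsilon)F_0$ with probability at least $2/3$.

A sketch is *duplicate-insensitive* if reading a value that it has read before never changes its state. This is a standard assumption in the study of cardinality sketches [PWY21]. A sketch is *mergeable* if its state depends only on the set of values read. Mergeable sketches are duplicate-insensitive, and they are the ones used when the data is spread over several machines.

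Flajolet and Martin [FM85] analyzed their sketch with an ideal hash function. Alon, Matias, and Szegedy [AMS99] obtained a constant-factor approximation from pairwise independence, and Gibbons and Tirthapura [GT01] extended this to any $\epsilon$. Bar-Yossef *et al.* [BJK+02] gave three further algorithms. Kane, Nelson, and Woodruff [KNW10] reached the optimal space $O(1/\epsilon^2+\log m)$. Their balls-and-bins step uses $O(\log(1/\epsilon)/\log\log(1/\epsilon))$-wise independence, the least we know of in a space-optimal algorithm. Later work [Bła20, Kar23] optimized the dependence on the error probability, with at least as much independence. Lower bounds on independence are known for particular schemes, such as linear probing and min-wise hashing [PT16, CHLW26].

The last two algorithms of [BJK+02] pay the same factor in different ways. Both store about $1/\epsilon^2$ entries. The third uses pairwise independence, but each entry is a fingerprint of $\Omega(\log(1/\epsilon))$ bits. The second needs no fingerprints, but uses about $\log(1/\epsilon)$-wise independence. This suggests asking whether the product of the independence and the number of bits per entry must be about $\log(1/\epsilon)$. We show that for mergeable sketches it must, as long as $t\log t$ is small compared with $\log(1/\epsilon)$. A sketch that uses the order of the stream can do better: there the right quantity is the *square* of the independence times the number of bits per entry.

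**Results.** Throughout, $\epsilon$ is below a small absolute constant, $m\ge4/\epsilon^2$, and $t\ge2$. The table gives the optimal size of an $(\epsilon,t)$-sketch, up to constant factors. It assumes $m\le2^{1/\epsilon^2}$, which absorbs an additive $O(\log m)$ in our upper bounds. Here $c>0$ is an absolute constant.

| Sketches | Optimal size | Least $t$ for size $O(1/\epsilon^2)$ |
|---|---|---|
| Mergeable, Thms. 1, 4 | $\epsilon^{-2}\log(1/\epsilon)/t$, if $t\log t\le c\log(1/\epsilon)$ | $\log(1/\epsilon)/\log\log(1/\epsilon)$ |
| Duplicate-insensitive, Thms. 2, 3 | $\epsilon^{-2}(1+\log(1/\epsilon)/t^2)$, for all $t$ | $\sqrt{\log(1/\epsilon)}$ |

The table also uses the known lower bound $\Omega(1/\epsilon^2)$ [IW03, Woo04]. That bound comes from public-coin one-way communication, so it holds even when $h$ is fully random. Theorem 1 is a combination of known ideas; Theorems 2–4 are the contribution of this paper. In particular, a duplicate-insensitive sketch that relies on $O(1)$-wise independence alone cannot avoid the factor $\log(1/\epsilon)$ paid for fingerprints in [BJK+02].

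We count only the memory kept between elements. We do not charge for $h$, and we make no claims about time. The lower bounds concern a worst-case $t$-wise independent distribution, chosen after the sketch, and say nothing about a specific family. Several hash functions are treated as fields of one, so their mutual independence is not available to the sketch. Some such restriction is needed, since an algorithm with coins of its own could store a highly independent function.

It remains open whether Theorem 3 holds without duplicate-insensitivity. We also do not determine the optimal mergeable size when $t$ is within a constant factor of its threshold.

## 2 The first algorithm

Our first algorithm hashes a sample into bins and counts the occupied bins, as in [WVT90]. The analysis uses truncated inclusion–exclusion, as in [BJK+02, KNW10], and the rule for discarding samples follows [Kar23]. We include the proof because the second algorithm builds on it.

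**Theorem 1.** *Let $d=\lfloor t/2\rfloor$. There is a mergeable $(\epsilon,t)$-sketch of size $O(\epsilon^{-2}\log(2+\epsilon^{-1/d}/d)+\log m)$.*

*Proof.* One field of $h(a)$ is a string of $2\lceil\log m\rceil$ bits. *Level* $\ell$ samples the elements whose string ends in at least $\ell$ zeros. We write $N=F_0$ and, when the level is understood, $p=2^{-\ell}$ and $\mu=Np$. We number the distinct elements $1,\dots,N$ in order of first appearance. Below, $C$ and then $C'$ are sufficiently large constants, and the constants in our error bounds do not depend on them.

A subset of size $x$ of an $M$-element set has a self-delimiting description of $O(1+w_M(x))$ bits, where $w_M(x)=x\log(2+M/x)$. The function $w_M$ is increasing and concave, and $\sum_{k\ge0}w_M(2^{-k/2}x)=O(w_M(x))$.

Suppose each sampled element is placed in a uniform one of $J$ bins, with a uniform label from some finite set. The *content* of a bin is its set $A$ of (element, label) pairs. For a function $\Phi$ of the content, define
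$$\hat\Phi(B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\Phi(B'),\qquad \Phi_d(A)=\sum_{B\subseteq A,\ |B|\le d}\hat\Phi(B).$$
Thus $\Phi_d(A)=\Phi(A)$ when $|A|\le d$. Let $U$ and $U_d$ be the sums of $\Phi$ and $\Phi_d$ over the bins. Let $f(N)$ be the mean of $U$ under full independence.

**Lemma 1.** *Let $\Phi(\emptyset)=0$, let $\Phi(A)=1$ when $|A|=1$, and let $|\Phi(A)|\le2^{|A|+1}$. Suppose that $\mu\le K\le J$, and that $p=1$ or $\mu\ge K/100$. If $\mathrm E|U-U_d|=O(\mu/\sqrt K)$ for all $2d$-wise independent placements, then $\mathrm E|U-f(N)|=O(\mu/\sqrt K)$ for all of them.*

*Proof.* The mean and variance of $U_d$ are the same as under full independence. In particular $|\mathrm EU_d-f(N)|=O(\mu/\sqrt K)$. So it suffices to show that $\mathrm{Var}(U_d)=O(\mu^2/K)$ under full independence.

The number of sampled elements has variance $\mu(1-p)=O(\mu^2/K)$. The rest of $U_d$ is the sum over the bins of $\Phi_d(A)-|A|$. This vanishes for $|A|\le1$ and is at most $3\cdot4^{|A|}$ in absolute value. Deleting an element therefore changes the sum only if the element is sampled and its bin has $k\ge1$ other elements, and then by at most $15\cdot4^k$. By the Efron–Stein inequality [BLM13], the variance is at most the sum of the expected squares of these changes. This is $O(\mu)\,\mathrm E[16^k-1]=O(\mu)(e^{15\mu/J}-1)=O(\mu^2/K)$. ∎

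We will estimate $N$ by the $i$ that minimizes $|f(i)-U|$ over a range containing $N$. If $f(i+1)-f(i)\ge p/2$ on that range, then
$$|U-f(N)|\le\epsilon\mu/4\quad\text{implies}\quad|i-N|\le\epsilon N.\tag{1}$$

Now let $K=\lceil C/\epsilon^2\rceil$, $R=\lceil(\sqrt K/(d+1)!)^{1/d}\rceil$ and $J=KR$. A second field of $h(a)$ names a bin. Let $O_\ell$ be the set of bins occupied at level $\ell$. The sketch stores $O_\ell$ for all $\ell\ge\ell_0$, where $\ell_0$ is the least index with
$$\sum_{\ell\ge\ell_0}w_J(|O_\ell|)\le C'K\log(2R).$$
These sums only grow, so the state can be maintained, and it depends only on the set of values read. Its size is as claimed. The output comes from the lowest stored level with $|O_\ell|\le K/8$. We use $U=|O_\ell|$, $f(i)=J(1-(1-p/J)^i)$ and the range $ip\le K/2$, on which $f(i+1)-f(i)\ge p/2$.

Let $\ell^*$ be the lowest level with $\mu\le K/2$. By Jensen's inequality, $\mathrm E\sum_{\ell\ge\ell^*}w_J(|O_\ell|)=O(K\log(2R))$. Hence $\ell_0\le\ell^*$ except with probability $O(1/C')$.

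For $\Phi(A)=\mathbf 1[A\ne\emptyset]$, the Bonferroni inequalities give $|\Phi(A)-\Phi_d(A)|\le\binom{|A|}{d+1}$. At every level $\ell\ge\ell^*$ we thus have
$$\mathrm E|U-U_d|\le J(\mu/J)^{d+1}/(d+1)!\le\mu/\sqrt K .$$
If $N\le K/8$, level $0$ is used. Otherwise the levels $\ell^*,\dots,\ell^*+3$ all have $\mu\ge K/64$. In either case, by Lemma 1, these levels satisfy the hypothesis of (1) except with probability $O(1/(\epsilon\sqrt K))$.

In the second case, this hypothesis also shows that one of the four levels is used. Level $\ell^*+3$ has $f(N)\le K/16$, so it qualifies. If $\ell^*>0$, then level $\ell^*$ has $f(N)\ge3\mu/4>3K/16$, so neither it nor any lower level qualifies. ∎

## 3 The second algorithm

The first algorithm stores a cheap statistic, the emptiness of a bin, and needs high independence because this statistic is far from a low-degree polynomial. The second algorithm starts from a statistic of low degree and arranges for it to be cheap.

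Cut the stream into $q$ phases, and let $Z_j$ count the new elements of phase $j$ in a given bin. The product $\prod_j(1-Z_j)$ has degree $q$. Once a finished phase contributes a zero factor, the bin can be forgotten. So fingerprints are needed mainly for the current phase, which holds about a $1/q$ fraction of the elements. The fingerprints can also be a factor $q$ shorter than usual, at a further cost of $O(q)$ in the degree. The two costs add, while the two savings multiply.

The sketch can locate the ends of the phases only approximately. To make this harmless, we replace $1-z$ by
$$\psi(z)=1-z+\binom z2-\binom z3 ,$$
which equals $1$ at $z=0$ and vanishes at $z=1,2,3$.

**Theorem 2.** *There is a duplicate-insensitive $(\epsilon,t)$-sketch of size $O(\epsilon^{-2}(1+\log(1/\epsilon)/t^2)+\log m)$.*

*Proof.* For $t<12$, Theorem 1 suffices. Otherwise let
$$q=\min\{\lfloor t/12\rfloor,\lceil\sqrt{\log(1/\epsilon)}\rceil\},\quad\kappa=\lceil C/(\epsilon^2q^4)\rceil,\quad K=20\kappa q^4,\quad R=\lceil K^{1/(6q)}\rceil .$$
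Thus $K=\Theta(C/\epsilon^2)$. Besides its string, $h(a)$ specifies one of $K$ bins, one of $R$ *cells* in that bin, a number in $[q^2]$, and a *fingerprint* in $[K^3]$. A sampled element is a *tick* if its number is $1$.

Each level stores the set of fingerprints of its ticks, and uses it as a clock. For $j<q$, phase $j$ of the level ends just after the element that brings the size of this set to $\kappa j^2$. Phase $q$ never ends. For a bin with content $A$, let $Z_j$ be the number of its cells that were first occupied in phase $j$, and put
$$W(A)=\prod_{j=1}^q\psi(Z_j).$$
When phase $j$ ends, every bin with $Z_j\in\{1,2,3\}$ is *closed*. Its value of $W$ is $0$ from then on.

The level stores the set of closed bins. For each occupied cell of an open bin, it also stores a *record*, consisting of the cell and the phase in which it was first occupied. This information determines $V=\sum_{\rm bins}(1-W(A))$. While the total size of the levels exceeds $C'(K+K\log K/q^2+\log m)$, the lowest remaining level is discarded.

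The size of the sketch is as claimed. It is duplicate-insensitive, because a repeated value has no new fingerprint and falls in a closed bin or a recorded cell.

Define $T_j=\kappa q^2j^2/p$ for $j\ge0$, and $T_{-1}=0$. The $j$-th *ideal phase* consists of the elements numbered in $(T_{j-1},T_j]$. Let $\bar W$ be defined like $W$, but with ideal phases. Let $U$ and $f$ be as in Section 2 for $\Phi=1-\bar W$, with $J=K$ and the cells as labels. The sketch takes the lowest remaining level with fewer than $\frac34\kappa q^2$ fingerprints, and outputs the $i\in\{0,\dots,T_q\}$ that minimizes $|f(i)-V|$.

We first check the slope of $f$. Note that $|\bar W(A)|\le2^{|A|}$. Adding an element to an empty bin increases $\Phi$ by $1$. Adding it to a bin with $k\ge1$ elements changes $\Phi$ by at most $3\cdot2^k\le6(2^k-1)$. Since $pT_q/K=1/20$, for $i<T_q$ we get
$$f(i+1)-f(i)\ge p\left(\tfrac{19}{20}-6(e^{1/20}-1)\right)\ge p/2 .$$

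*The clock.* Let $\ell^*$ be the lowest level with $\mu\le K/20$, that is, with $N\le T_q$. Let $\Delta=\lceil10q^2\sqrt K\rceil$ and $D=\Delta/p$. For large $C$, every ideal phase has length at least $2D$. For the analysis, prolong the stream by fictitious elements with independent hash values.

Let $\mathcal C$ be the event that the following hold at every level $\ell$ with $\ell^*-1\le\ell\le\ell^*+2\log q+1$:

- the ticks among the first $2T_q$ elements have distinct fingerprints;
- for each $j<q$, phase $j$ ends in the window $(T_j-D,T_j+D]$.

The first condition fails with probability at most $1/K$ per level. The number of ticks among the first $T_j\pm D$ elements has mean $\kappa j^2\pm\Delta/q^2$ and variance at most $K/(10q^2)$. By Chebyshev's inequality, it deviates from its mean by $\Delta/q^2$ or more with probability at most $1/(1000q^2)$. There are at most $6q^2$ such counts, so $\Pr[\mathcal C]\ge0.99$.

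The expected number of ticks among the $N$ real elements exceeds $\kappa q^2$ at level $\ell^*-1$, if that level exists. It is at most $\kappa q^2/2$ at any level with $\mu\le K/40$. The sets of fingerprints are nested. So, outside the failure of $\mathcal C$ and an event of probability $O(1/\kappa)$, and provided level $\ell^*$ is not discarded, the output comes from level $0$ if $N\le K/40$, and from level $\ell^*$ or $\ell^*+1$ otherwise. In each case $p=1$ or $\mu\ge K/80$. Fix one of these at most two levels, and write $\lambda=\mu/K\le1/20$.

*The ideal statistic has low degree.* Let $d=6q$, so that $2d\le t$. Expanding the product gives
$$\bar W=\sum_{\Gamma\subseteq[R],\ |\Gamma|\le3q}(-1)^{|\Gamma|}\chi_\Gamma .$$
Here $\chi_\Gamma$ is the indicator that all cells of $\Gamma$ are occupied, and that no ideal phase is the first to occupy more than three of them.

The function $\chi_\Gamma$ depends only on the elements in the cells of $\Gamma$; let $k$ be their number. Hence $\hat\chi_\Gamma(B)=0$ unless $B$ consists of such elements, and always $|\hat\chi_\Gamma(B)|\le2^{|B|}$. Truncation at degree $d$ is thus exact if $k\le d$. Otherwise its error is at most
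$$1+\sum_{i\le d}2^i\binom ki\le3^{d+1}\binom k{d+1},$$
since $\binom ki\le\binom k{d+1}\binom{d+1}i$. The expected error is therefore at most
$$\frac{(9q\lambda/R)^{d+1}}{(d+1)!}\le(5\lambda/R)^{d+1}.$$
There are $K$ bins and at most $(2R)^{3q}$ sets $\Gamma$. Hence $\mathrm E|U-U_d|\le5\mu/R^{3q}\le5\mu/\sqrt K$, and Lemma 1 gives
$$\mathrm E|U-f(N)|=O(\mu/\sqrt K).\tag{2}$$

*The real statistic is close to the ideal one.* Let $I_j=(T_{j-2},T_{j+2}]\cap[N]$ and $\nu_j=p|I_j|/K$. Then $\nu_j\le j/q^2$ and $\sum_j\nu_j\le4\lambda$.

Assume $\mathcal C$, and move the ends of the phases to their ideal positions one at a time. Moving the $j$-th end affects only $Z_j$ and $Z_{j+1}$, and preserves their sum. If this sum is at most $3$, then $\psi(Z_j)\psi(Z_{j+1})$ is the indicator that the sum is zero, and so does not change. Hence $W(A)\ne\bar W(A)$ only if, for some $j$, the bin contains an element of the $j$-th window and three other elements of $I_j$.

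Both $|W(A)|$ and $|\bar W(A)|$ are at most $\sum_{i\le3q}\binom{|A|}i$. Given that four specified elements lie in the bin, this sum has expectation at most $16e^\lambda$, by $(3q+4)$-wise independence. Summing over the bins and the quadruples,
$$\mathrm E\big[|V-U|\,\mathbf 1_{\mathcal C}\big]=O\Big(\Delta\sum_j\nu_j^3\Big)=O(\Delta\lambda/q^2)=O(\mu/\sqrt K).\tag{3}$$
By (2) and (3), the probability that $\mathcal C$ holds and $|V-f(N)|>\epsilon\mu/4$ is $O(1/(\epsilon\sqrt K))$. Otherwise, on $\mathcal C$, the estimate is accurate by (1).

*Level $\ell^*$ survives.* We bound the expected peak size, on the event $\mathcal C$, of the levels $\ell^*+k$ for $k\ge0$. Such a level has $\mu\le2^{-k}K$. Apart from $O(1)$ bits per level, there are three contributions.

1. Fingerprints. Their expected number is at most $\mu/q^2$, for a total of $O(K\log K/q^2)$ bits.
2. Closed bins. There are no more of these than sampled elements. By Jensen's inequality, they take $O(\sum_kw_K(2^{-k}K))=O(K)$ bits.
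3. Records. We show below that their peak number has expectation $O(2^{-k/2}K/q)$. By Jensen's inequality, they take $O(w_{KRq}(K/q))=O(K+K\log K/q^2)$ bits in total.

If $2^k>q^2$, the claim in item 3 follows from $\mu\le2^{-k}K$. Otherwise, on $\mathcal C$, phase $j$ lies in $I_j$. This set is empty unless $j\le2^{-k/2}q+2$, so $\nu_j=O(2^{-k/2}/q)$ for all $j$.

The records of the current phase number at most the maximum, over $j$, of the number of sampled elements in $I_j$. The expected maximum is at most the largest mean plus the square root of the sum of the variances. This is at most $K\max_j\nu_j+\sqrt{4\mu}=O(2^{-k/2}K/q)$.

A record of a finished phase $j$ lies in a bin with $Z_j\ge4$. So its element belongs to a quadruple from $I_j$ that shares a bin. The expected number of these quadruples is at most $K\sum_j\nu_j^4=O(2^{-k}K/q^3)$. This proves the claim.

By Markov's inequality, the probability that $\mathcal C$ holds and level $\ell^*$ is discarded is $O(1/C')$. The total error probability is $0.01+O(1/\kappa+1/\sqrt C+1/C')<1/3$. ∎

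## 4 The first lower bound

A small sketch must mistake many unseen values for duplicates, as in the lower bound for membership testers [CFG+78]. We feed the sketch a random prefix, and then new elements whose hash values lean slightly toward the values it will ignore. This makes it undercount. The difficulty is to do this with exact $t$-wise independence.

We choose the new values one at a time. Each choice leaves unchanged the low-order marginals of the prefix, conditioned on the values chosen so far. Evolving a posterior by small linear tilts in this way is reminiscent of stochastic localization [Eld13].

**Theorem 3.** *There is a constant $c>0$ such that, for $2\le t\le c\log(1/\epsilon)$, every duplicate-insensitive $(\epsilon,t)$-sketch has size $S\ge c\,\epsilon^{-2}\log(1/\epsilon)/t^2$.*

*Proof.* We begin with three lemmas, which Section 5 also uses. Let $\beta=10^{-7}$ and $L=\lceil1/\epsilon^2\rceil$. Let $u$ be the uniform measure on $\Omega$. The notation $o(1)$ refers to $\epsilon\to0$.

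For a sequence $x$ of hash values, let $\mathrm{cl}(x)$ be the set of all $y$ such that some sequence containing $y$ leads to the same state as $x$. Then $\mathrm{cl}(x)$ contains the entries of $x$, and it takes at most $2^S$ different values. Also $\mathrm{cl}(x)\subseteq\mathrm{cl}(xx')$ for every continuation $x'$. By duplicate-insensitivity, a value in $\mathrm{cl}(x)$ has no effect on the state at any time after $x$.

**Lemma 2.** *Let $\gamma(k)=\frac{\beta}{2e^2}\,2^{-2S/(\beta k)}$. Fix a sequence $x$ and a set $H\subseteq\Omega$ with $u(H)\ge\beta$. Let $z$ consist of independent uniform values, whose number is $k$ or is Poisson with mean $k$. Then*
$$\Pr\big[u(\mathrm{cl}(xz)\cap H)<\gamma(k)\,u(H)\big]\le2e^{-\beta k/8}.$$

*Proof.* Let $i=\lceil\beta k/2\rceil$. By the Chernoff bound, at least $i$ entries of $z$ lie in $H$, except with probability $e^{-\beta k/8}$. All these entries lie in $\mathrm{cl}(xz)\cap H$. A fixed set of measure below $\gamma(k)$ receives $i$ entries with probability at most $(ek\gamma(k)/i)^i\le2^{-S}e^{-\beta k/2}$. Take a union bound over the values of $\mathrm{cl}(xz)$. ∎

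The prefix will be $x=(x_0,x_1,\dots,x_Q)$, where $Q\le2t+2$ and each block $x_j$ has $b=\lfloor L/(Q+1)\rfloor$ entries. A function of $x$ is *local* if it is a sum of functions, each depending on $x_0$ and at most $t$ other blocks.

The *deficiency* $\mathrm{def}(\pi)$ of a distribution $\pi$ is its relative entropy, in nats, with respect to the uniform distribution. We use the standard inequality
$$\Pr_\pi[E]\le\frac{\mathrm{def}(\pi)+\ln2}{\ln(1/\Pr_{\rm unif}[E])}.\tag{4}$$

A *correction* for a distribution $\pi$ on prefixes is a function $g(x,y)$ with the following properties, where $X\sim\pi$.

- (a) $\mathrm E[g(X,y)P(X)]=0$ for every $y\in\Omega$ and every local $P$.
- (b) $0\le g(x,y)\le1$ whenever $y\notin\mathrm{cl}(x)$.
- (c) The *error* $e(x)=\mathrm E_{y\sim u}\big[\mathbf 1[y\notin\mathrm{cl}(x)](1-g(x,y))\big]$ satisfies $\mathrm E\,e(X)\le3\beta$.

**Lemma 3.** *Suppose that $t\le\log(1/\epsilon)$ and $1/\gamma(b)\le\epsilon^{-1/6}$. Suppose also that every $\pi$ with $\mathrm{def}(\pi)\le1/\epsilon$ has a correction with $|g|\le\epsilon^{-1/6}$. Then the sketch is not an $(\epsilon,t)$-sketch.*

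*Proof.* We first attach a function $g_\pi$ to every $\pi$. If $\mathrm{def}(\pi)>1/\epsilon$, let $g_\pi=0$. Otherwise take a correction $g$. Put $g_\pi(x,\cdot)=0$ when $u(\mathrm{cl}(x_0))<\gamma(b)$, and for all other $x$ put
$$g_\pi(x,y)=g(x,y)-\frac{\mathbf 1[y\in\mathrm{cl}(x_0)]}{u(\mathrm{cl}(x_0))}\,\mathrm E_{y'\sim u}\,g(x,y').$$
A local function times a function of $x_0$ is local, so (a) still holds. So does (b), because $\mathrm{cl}(x_0)\subseteq\mathrm{cl}(x)$. In addition, $\mathrm E_{y\sim u}\,g_\pi(x,y)=0$ for all $x$, and $|g_\pi|\le2\epsilon^{-1/3}$. If $\mathrm{def}(\pi)\le1/\epsilon$, then $\Pr_\pi[u(\mathrm{cl}(X_0))<\gamma(b)]=o(1)$ by Lemma 2 and (4). In that case the mean error of $g_\pi$ is at most $3\beta+o(1)$.

Let $\rho=30\epsilon$. In the *first experiment*, draw $X$ uniformly, and then draw $Y_1,\dots,Y_L\in\Omega\cup\{\bot\}$ in turn. Let $\pi_i$ be the law of $X$ given $Y_1,\dots,Y_{i-1}$. Write $g_i=g_{\pi_i}$, and let $e_i$ be its error. Given $X$ and the past, $Y_i$ equals $\bot$ with probability $1/2$, and equals $y\in\Omega$ with probability
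$$\frac{1-\rho g_i(X,y)}{2|\Omega|}.$$
The sketch reads $X$, followed by those $Y_i$ that are not $\bot$.

By (a) with $P=1$, given only the earlier $Y$'s, $Y_i$ is $\bot$ with probability $1/2$ and is otherwise uniform. So the $Y_i$ are independent. By Bayes' rule,
$$\pi_{i+1}(x)=\pi_i(x)\,(1-\rho g_i(x,Y_i))$$
if $Y_i\ne\bot$, and $\pi_{i+1}=\pi_i$ otherwise. By (a), this update preserves the mean of every local function. Hence, given all the $Y_i$, any $t$ entries of $X$ are independent and uniform.

It follows that, given the positions of the $\bot$'s, the values read are $t$-wise independent. There are at most $2L\le m$ of them. Assign them to distinct elements, and hash the rest of $[m]$ independently. Then an $(\epsilon,t)$-sketch must, with probability at least $2/3$, approximate
$$N_0+\mathrm{Bin}(L,1/2),\qquad\text{where }N_0=(Q+1)b\le L .$$

We bound relative entropy by $\chi^2$-divergence at each step. This gives
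$$\mathrm E\,\mathrm{def}(\pi_i)=I(X;Y_1,\dots,Y_{i-1})\le L\rho^2(2\epsilon^{-1/3})^2=O(\epsilon^{-2/3}).$$
So $\mathrm{def}(\pi_i)\le1/\epsilon$ with probability $1-o(1)$, and therefore $\mathrm E\,e_i(X)\le4\beta$.

The *second experiment* uses the same functions $g_i$ of the past symbols, and the same probabilities for values in $\mathrm{cl}(X)$. However, each $y\notin\mathrm{cl}(X)$ now has probability $(1-\rho)/(2|\Omega|)$. The symbol $\bot$ gets the remaining probability, which is $(1+\rho e_i(X))/2$.

By (b), the $\chi^2$-divergence of a step of the first experiment from the corresponding step of the second is at most $2\rho^2e_i(X)$. By the chain rule, the relative entropy between the experiments is at most $8\beta L\rho^2<0.002$. By Pinsker's inequality, their total variation distance is below $0.04$.

Values in $\mathrm{cl}(X)$ do not affect the state. So the final state in the second experiment is distributed as if each step produced a fresh uniform value with probability $(1-\rho)/2$, and nothing otherwise. This is a run with a fully random hash function. An $(\epsilon,t)$-sketch must then, with probability at least $2/3$, approximate $N_0+\mathrm{Bin}(L,(1-\rho)/2)$.

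Each binomial is within $5\sqrt L\le5\epsilon L$ of its mean with probability at least $0.99$. The permitted approximation error is at most $2\epsilon L$. Thus, with probability at least $0.65$ in each case, the output is at least $N_0+L/2-7\epsilon L$ in the first experiment and at most $N_0+L/2-8\epsilon L$ in the second. This contradicts the bound on the total variation distance. ∎

We obtain corrections by conditional resampling, a device familiar from entropy proofs of Sidorenko-type inequalities [Sze14]. A *grid* consists of a block $X_0$ and blocks $X_j^s$, for $j\in[Q]$ and $0\le s\le r$. Its *corners* are the prefixes
$$X^{\mathbf s}=(X_0,X_1^{s_1},\dots,X_Q^{s_Q}),\qquad\mathbf s\in\{0,\dots,r\}^Q .$$
A corner *absorbs* $y$ if $y\in\mathrm{cl}(X^{\mathbf s})$. We call $y$ *$\Lambda$-good* for the grid if there are coefficients $|c_{\mathbf s}|\le\Lambda$, supported on the corners that absorb $y$, such that
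$$P(X^{\mathbf 0})=\sum_{\mathbf s}c_{\mathbf s}P(X^{\mathbf s})\quad\text{for every local }P .$$

**Lemma 4.** *Let $\mathrm{def}(\pi)\le1/\epsilon$ and $(r+1)^Q\le\epsilon^{-1/6}$. Suppose that in a uniformly random grid, except with probability $\exp(-\epsilon^{-3/2})$, the $\Lambda$-good values have measure at least $1-2\beta$. Then $\pi$ has a correction with $|g|\le1+\Lambda(r+1)^Q$.*

*Proof.* Draw $X^{\mathbf 0}\sim\pi$. For $j=1,\dots,Q$ in turn, draw $X_j^1,\dots,X_j^r$ independently from the conditional law of $X_j^0$ given all the other blocks drawn before this stage. After stage $j$, exchanging $X_j^0$ with any $X_j^s$ preserves the joint law. By induction, every corner has law $\pi$.

By the chain rule, each stage multiplies the deficiency by at most $r+1$. So this grid has deficiency at most $\epsilon^{-7/6}$. By (4), a uniform $y$ is good for it with probability at least $1-2\beta-o(1)\ge1-3\beta$.

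Fix coefficients for each grid and each good $y$. For $\pi(x)>0$, define
$$g(x,y)=\frac1{\pi(x)}\,\mathrm E\Big[\mathbf 1[y\text{ is good}]\Big(\mathbf 1[X^{\mathbf 0}=x]-\sum_{\mathbf s}c_{\mathbf s}\mathbf 1[X^{\mathbf s}=x]\Big)\Big],$$
and let $g=0$ elsewhere. The bound on $|g|$ holds because every corner has law $\pi$. Property (a) is the definition of goodness. If $y\notin\mathrm{cl}(x)$, then no corner that absorbs $y$ equals $x$. In that case $g(x,y)=\Pr[y\text{ is good}\mid X^{\mathbf 0}=x]$, which gives (b) and (c). ∎

We now prove the theorem. Suppose $S<c\,\epsilon^{-2}\log(1/\epsilon)/t^2$. Let $Q=2t+2$, $\gamma=\gamma(b)$ and $r=\lceil\gamma^{-1}\ln(1/\beta)\rceil$. Then $\log(1/\gamma)=O(1+St\epsilon^2)$ and $Q\log(r+1)=O(t+St^2\epsilon^2)$. For small $c$, both $1/\gamma$ and $1+(r+1)^Q$ are therefore at most $\epsilon^{-1/6}$.

Take a uniformly random grid, and let
$$E_j^s=\mathrm{cl}(X_0,X_1^0,\dots,X_{j-1}^0,X_j^s).$$
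Fix $j$ and reveal $X_j^1,\dots,X_j^r$ in order. While the set not yet covered by the $E_j^s$ has measure at least $\beta$, Lemma 2 shows that the next one covers a $\gamma$ fraction of it, except with probability $2e^{-\beta b/8}$. Hence, except with probability $2Qre^{-\beta b/8}\le\exp(-\epsilon^{-3/2})$, for every $j$ the sets $E_j^1,\dots,E_j^r$ cover all but measure $\beta$. By Markov's inequality, all values $y$ outside a set of measure $2\beta$ are then covered for at least $t+1$ indices $j$.

For such a $y$, choose a set $T$ of $t+1$ such indices, and for each $j\in T$ an $s_j\ge1$ with $y\in E_j^{s_j}$. For $J\subseteq T$, let $X^J$ be the corner that uses $s_j$ for $j\in J$ and $0$ elsewhere. If $J\ne\emptyset$ and $j=\min J$, then $X^J$ begins with $X_0,X_1^0,\dots,X_{j-1}^0,X_j^{s_j}$. So $X^J$ absorbs $y$.

Each summand of a local $P$ ignores some block in $T$. Therefore
$$\sum_{J\subseteq T}(-1)^{|J|}P(X^J)=0,$$
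and $y$ is $1$-good. Lemmas 4 and 3 now show that the sketch is not an $(\epsilon,t)$-sketch. ∎

## 5 The second lower bound

In Section 4 one factor of $t$ is lost because a single block, a $\Theta(1/t)$ fraction of the prefix, has to absorb $y$. For a mergeable sketch we can let any half of the blocks do this together. The corners that absorb $y$ no longer form a cube, but they still determine every local function.

**Theorem 4.** *There is a constant $c>0$ such that, for $t\ge2$ with $t\log t\le c\log(1/\epsilon)$, every mergeable $(\epsilon,t)$-sketch has size $S\ge c\,\epsilon^{-2}\log(1/\epsilon)/t$.*

*Proof.* For a mergeable sketch, $\mathrm{cl}(x)$ is an increasing function of the set of entries of $x$. Suppose $S<c\,\epsilon^{-2}\log(1/\epsilon)/t$. Let $Q=2t$, and put
$$k=tb\ge L/3,\quad\gamma=\gamma(k/2),\quad\eta=\beta4^{-t},\quad r=\lceil\gamma^{-1}\ln(1/\eta)\rceil,\quad\Lambda=2(6t)^t .$$
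Now $\log(1/\gamma)=O(1+S\epsilon^2)$. The logarithms of $1+\Lambda(r+1)^Q$ and $1/\gamma(b)$ are thus $O(t\log t+St\epsilon^2)$. For small $c$, both quantities are at most $\epsilon^{-1/6}$, and so is $4^t$.

We will take a union bound over all halves of the blocks, so we need a version of Lemma 2 for small sets $H$.

**Lemma 5.** *There is a set $G\subseteq\Omega$ with $u(G)\ge1-\beta$ such that the following holds. For every $H\subseteq G$ with $u(H)\ge\eta$, a sequence $z$ of $k$ independent uniform values satisfies*
$$\Pr\big[u(\mathrm{cl}(z)\cap H)<\gamma u(H)\big]\le\theta,\qquad\text{where }\theta=4e^{-\eta k/16}.$$

*Proof.* Greedily choose disjoint sets $H_1,H_2,\dots$, each of measure at least $\eta$, that violate the inequality. If the process ends before their total measure reaches $\beta$, let $G$ be the complement of their union. Otherwise stop when the total reaches $\beta$. We then have at most $4^t$ sets, whose union $H$ has measure at least $\beta$.

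Let $z'$ consist of a Poisson number of uniform values, with mean $k/2$. Each $y\in\Omega$ occurs in $z'$ independently of the others. The events $u(\mathrm{cl}(z')\cap H_i)<\gamma u(H_i)$ are decreasing in the set of entries of $z'$. Each has probability at least $\theta/2$, because $z'$ has at most $k$ entries with probability at least $1/2$.

Harris's inequality [Har60] states that decreasing events in a product space are positively correlated. So all these events occur together with probability at least $(\theta/2)^{4^t}>2e^{-\beta k/16}$. When they do, $u(\mathrm{cl}(z')\cap H)<\gamma u(H)$. This contradicts Lemma 2. ∎

Take a uniformly random grid. For a set $T\subseteq[Q]$ of size $t$ and for $1\le s\le r$, let $z_T^s$ be the concatenation of the blocks $X_j^s$ with $j\in T$. Apply Lemma 5 successively to the part of $G$ not yet covered. Except with probability $r\theta$, the sets $\mathrm{cl}(z_T^1),\dots,\mathrm{cl}(z_T^r)$ cover all of $G$ but measure $\eta$.

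There are at most $4^t$ sets $T$, and $4^tr\theta\le\exp(-\epsilon^{-3/2})$. Outside an event of this probability, all values $y$ but measure $\beta+4^t\eta=2\beta$ have the following property: for every $T$ there is an $s(T)$ with $y\in\mathrm{cl}(z_T^{s(T)})$. By mergeability, every corner with $s_j=s(T)$ for all $j\in T$ then absorbs $y$. We show that such a $y$ is $\Lambda$-good.

Fix the grid, and regard a local $P$ as a function of $\mathbf s$. Let $\alpha$ be the maximum of $|P|$ over the corners that absorb $y$. Write $\mathbf s_J$ for the vector that agrees with $\mathbf s$ on $J$ and is $0$ elsewhere. Define
$$\partial_I(\mathbf s)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}P(\mathbf s_J),\qquad M_i=\max_{|I|=i,\ \mathbf s}|\partial_I(\mathbf s)| .$$
Since $P$ is local, $M_i=0$ for $i>t$.

Given $\mathbf s$ and $I$ with $|I|=i\le t$, choose a set $T$ of size $t$ disjoint from $I$. Reset the coordinates of $\mathbf s$ in $T$ to $s(T)$; this does not change $\partial_I(\mathbf s)$. By Möbius inversion,
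$$\sum_{J\subseteq T}\partial_{I\cup J}(\mathbf s)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}P(\mathbf s_{J\cup T}).$$
Every corner on the right absorbs $y$. Hence
$$M_i\le2^t\alpha+\sum_{j\ge1}\binom tjM_{i+j}.$$
Since $\sum_{j\ge1}\binom tj(3t)^{-j}\le e^{1/3}-1<1/2$, downward induction on $i$ gives $M_i\le2^{t+1}(3t)^{t-i}\alpha$. In particular, $|P(X^{\mathbf 0})|=M_0\le\Lambda\alpha$.

Thus $P(X^{\mathbf 0})$ is a linear functional of the restriction of $P$ to the absorbing corners, and has norm at most $\Lambda$ with respect to the maximum norm. By the Hahn–Banach theorem, it is given by coefficients on those corners with $\sum_{\mathbf s}|c_{\mathbf s}|\le\Lambda$. So $y$ is $\Lambda$-good, and Lemmas 4 and 3 show that the sketch is not an $(\epsilon,t)$-sketch. ∎
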